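# Estimating the Training Objective of a Bounded-Spectrum Quantum Kernel: Only Least Squares Has Subcubic Shot Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent shot-allocation rules for quantum kernels minimize the first-order variance of a training objective. We determine how many shots it takes to estimate that objective when every adaptive allocation and every estimator is allowed. We study the worst case over fidelity kernels on $N$ points with balanced labels and bounded centered spectrum. The kernel is accessed only through pairwise Bernoulli shots, and the additive accuracy is fixed as $N\to\infty$.

**First, a dichotomy among losses.** Consider any nonnegative convex margin loss of at most quadratic growth that is not minimized at zero. Unless the loss is a quadratic polynomial, its optimal regularized objective takes $\tilde\Theta(N^3)$ shots at every sufficiently small accuracy. Up to logarithms, this is enough to recover the whole kernel in operator norm. The result covers the hinge, squared hinge, logistic and Huber losses.

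**Second, the exact error for least squares.** Let $f$ be continuous, and let $E_k(f)$ be its best uniform approximation error by polynomials of degree $k$. With $N^{3-\tau}$ shots and $1/(r+1)<\tau<1/r$, the minimax error for the centered spectral loss $y^\top f(\bar K)y/N$ converges to $E_{2r}(f)$. Under uniform allocation it converges to $E_r(f)$. A randomized schedule drawn before the first shot attains the optimum.

Finally, when the centered spectrum may approach zero and the ridge is small, $N^3/\mathrm{polylog}\,N$ shots cannot tell whether the Gini coefficient of the pair sensitivities is near $0$ or near $1$.

## 1 Introduction

A quantum kernel machine (Havlíček et al. 2019) never sees its Gram matrix. Each circuit execution returns one bit whose mean is one entry $K_{ij}$, and the learner must decide where to spend $B$ such shots.

Xu et al. (2026a) make this decision by asking that the training objective $\mathcal L(K)$ be estimated accurately. They minimize its delta-method variance and obtain the AQKA rule
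$$s_{ij}\propto|g_{ij}|\sqrt{K_{ij}(1-K_{ij})},\qquad g_{ij}=\partial\mathcal L/\partial K_{ij},$$
for kernel ridge regression (KRR) and support vector machines (SVM). They also propose the Gini coefficient of $|g_{ij}|$, estimated in a warm-up, as a test of whether the rule will help. Their plug-in guarantee is local and becomes effective only when the warm-up exceeds order $N^3\log N$. In their experiments at small budgets, the rule often helps KRR but can hurt the SVM.

This leaves the underlying problem open. Below $N^3$ shots, how well can any strategy estimate the objective, which allocation achieves this, and does the loss matter?

**Our contribution.** We answer these questions in the minimax sense, for balanced labels and kernels with bounded centered spectrum.

1. **Every non-quadratic loss is cubic.** For each admissible loss (Section 2) that is not a quadratic polynomial, a fixed error remains at $N^3/\log^{50}N$ shots under any adaptive allocation. In contrast, $O(N^3)$ uniform shots reach any fixed accuracy (Theorem 2).

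2. **Least squares has an exact error staircase.** The limiting error of a spectral loss can drop only at the budgets $N^2,N^{5/2},N^{8/3},\dots$, up to logarithms. We give the height of every step, for optimal and for uniform allocation (Theorem 1). For the ridge objective, optimal allocation squares the relative error of uniform allocation.

3. **The optimal allocation needs no feedback.** The *harmonic allocation* of Algorithm 1 depends only on $N$ and the target step. It attains that step for every continuous spectral loss.

4. **The Gini diagnostic is cubic in the worst case.** For a small ridge and spectra allowed to approach zero, even its extreme values cannot be distinguished with $N^3/\log^{50}N$ shots (Theorem 3).

## 2 Background

**Quantum kernels and shot noise.** A fidelity kernel is a matrix $K_{ij}=|\langle\phi_i|\phi_j\rangle|^2$ for unit vectors $\phi_1,\dots,\phi_N$. A shot on $(i,j)$ returns a fresh $\mathrm{Bernoulli}(K_{ij})$ bit.

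A *strategy* knows the labels and makes at most $B$ shots. It may choose each pair using all earlier outcomes and private randomness, and it has no other access to $K$. *Uniform allocation* gives $\lfloor B/M\rfloor$ shots to each of the $M=\binom N2$ pairs and allows arbitrary post-processing.

**The kernel class.** Throughout, $N$ is even and $y\in\{\pm1\}^N$ satisfies $\mathbf 1^\top y=0$. Put
$$u=y/\sqrt N,\qquad \Pi=I-\mathbf 1\mathbf 1^\top/N,\qquad \bar K=\Pi K\Pi .$$
Fix $\Lambda=[\kappa_0,\kappa_1]$ with $0\le\kappa_0<\min\{1,\kappa_1\}$. The class $\mathcal K_N$ consists of the fidelity kernels for which $\bar K$, restricted to $\mathbf 1^\perp$, has spectrum in $\Lambda$. For $\kappa_0=0$ the condition is just $\|\bar K\|\le\kappa_1$. Centering allows the mean fidelity to be a positive constant.

**Training objectives.** Call $\ell:\mathbb R\to[0,\infty)$ *admissible* if it is convex, satisfies $\ell(m)=O(1+m^2)$, and is not minimized at $0$. For $H\succeq0$ define
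$$\mathcal V_\ell(H)=\frac1N\min_{w\in\mathbb R^N,\,b\in\mathbb R}\Big[\sum_i\ell\big(y_i((H^{1/2}w)_i+b)\big)+\tfrac12\|w\|^2\Big].\tag{1}$$
The regularization strength is absorbed into $\ell$. If $0$ minimized $\ell$, then (1) would equal $\ell(0)$ for every kernel. The intercept absorbs translations of the features, so $\mathcal V_\ell(H)=\mathcal V_\ell(\Pi H\Pi)$.

The hinge loss $C(1-m)_+$ gives the SVM dual value used by Xu et al., divided by $N$.

**Lemma 1 (Stability).** *Let $\ell$ be admissible and $\kappa>0$. There is $C=C(\ell,\kappa)$ such that, for all $H,H'\succeq0$ of norm at most $\kappa$, minimizers in (1) satisfy $|b|\le C$ and*
$$|\mathcal V_\ell(H)-\mathcal V_\ell(H')|\le C\|H-H'\|^{1/2}.$$

All proofs are in Appendix A.

**Spectral losses.** For continuous $f:\Lambda\to\mathbb R$, let $\mathcal L_f(K)=u^\top f(\bar K)u$, with $f$ applied on $\mathbf 1^\perp$. The choice $f(x)=\lambda^2/(x+\lambda)^2$ is the mean squared training error of KRR with an intercept. An admissible quadratic loss has the form $\ell(m)=\ell_0+(m-m_0)^2/(2\lambda)$ with $m_0\ne0$, and then
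$$\mathcal V_\ell=\mathcal L_f,\qquad f(x)=\ell_0+\frac{m_0^2}{2(x+\lambda)}.\tag{2}$$

**Notation.**

| Symbol | Meaning |
|---|---|
| $R_N(B;\mathcal L)$ | $\inf_{\text{strategies}}\sup_{K\in\mathcal K_N}\mathbb E\lvert\hat{\mathcal L}-\mathcal L(K)\rvert$ |
| $R_N^{\rm unif}(B;\mathcal L)$ | The same risk under uniform allocation |
| $B_N(\varepsilon;\mathcal L)$ | The least $B$ with $R_N(B;\mathcal L)\le\varepsilon$ |
| $E_k(f)$ | $\min_{\deg p\le k}\max_{x\in\Lambda}\lvert f(x)-p(x)\rvert$ |

Matrix norms are operator norms. Limits are taken as $N\to\infty$, with $\Lambda$, the loss and the accuracy fixed.

## 3 Method: Harmonic Allocation

### 3.1 The Optimal Error in Closed Form

**Theorem 1 (Error staircase).** *Let $f$ be continuous on $\Lambda$, and let $r\ge1$ be an integer.*

*(a) If $B\ge N^{3-1/r}\log^5N$, the non-adaptive Algorithm 1 has expected error at most $E_{2r}(f)+o(1)$, uniformly on $\mathcal K_N$.*

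*(b) If $B\le N^{3-1/r}/\log^3N$, then $R_N(B;\mathcal L_f)\ge E_{2r-2}(f)-o(1)$.*

*(c) If $B=\lfloor N^{3-\tau}\rfloor$ with $1/(r+1)<\tau<1/r$, then*
$$R_N(B;\mathcal L_f)\to E_{2r}(f),\qquad R_N^{\rm unif}(B;\mathcal L_f)\to E_r(f).$$
*The lower bound $E_r(f)-o(1)$ also holds for adaptive strategies that give no pair more than $N^{o(1)}$ times its uniform share.*

**KRR target.** For the function in (2), Chebyshev's formula for the best approximation of $1/x$ (Achieser 1956) gives
$$E_k(f)=E_0(f)\,\varrho^k,\qquad \varrho=\frac{\sqrt{\kappa_1+\lambda}-\sqrt{\kappa_0+\lambda}}{\sqrt{\kappa_1+\lambda}+\sqrt{\kappa_0+\lambda}}.$$
Here $E_0(f)$ is the limiting error with no shots. Relative to it, the limiting errors are as follows.

| Budget $B=N^x$ | Uniform | Harmonic | Best adaptive |
|---|---|---|---|
| $2<x<5/2$ | $\varrho$ | $\varrho^2$ | $\varrho^2$ |
| $5/2<x<8/3$ | $\varrho^2$ | $\varrho^4$ | $\varrho^4$ |
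| $8/3<x<11/4$ | $\varrho^3$ | $\varrho^6$ | $\varrho^6$ |

### 3.2 Two Matrix Products for the Price of One

Let $A=\bar K/\kappa_1$, so that $\|A\|\le1$. With $N^3/t$ uniform shots, an unbiased multiplication by $A$ inflates the squared norm of a vector by a factor of order $t$. We show how to multiply by $A^2$ with the same inflation, up to logarithms.

A *probe* of $A_{ij}$ draws independent uniform indices $i',j'$ and takes one shot on each of $(i,j),(i',j),(i,j'),(i',j')$. It adds the outcomes with signs $+,-,-,+$ and divides by $\kappa_1$. The result is unbiased and at most $2/\kappa_1$ in absolute value.

Let $t=2^L$ with $2\le t\le N$. For $0\le l\le L$ set
$$s_l=2^l\lceil N/t\rceil,\qquad \sigma_l^2=4/(\kappa_1^2s_l),\qquad \vartheta_l=\sigma_l\sqrt{2\log N}.$$
A *level-$l$ estimate* of a row of $A$ averages $s_l$ fresh probes of each of its entries. For $0\le l<L$, let $\varphi_l(x)=\operatorname{sign}(x)(|x|-\vartheta_l)_+$. Put $\varphi_L(x)=x$ and $\varphi_{-1}=0$.

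One *batch* selects each row–level pair $(i,l)$ independently with probability $2^{-l}$. For each selected pair it takes two level-$l$ estimates $\hat a_{il},\hat a'_{il}$ of row $i$. If $l\ge1$, it also takes a level-$(l-1)$ estimate $\hat a''_{il}$. For a unit vector $v$ define
$$\mathcal T(v)=\sum_{(i,l)\text{ selected}}2^l\Big[\varphi_l(\langle\hat a'_{il},v\rangle)-\varphi_{l-1}(\langle\hat a''_{il},v\rangle)\Big]\hat a_{il},\tag{3}$$
and extend $\mathcal T$ by positive homogeneity.

**Lemma 2 (Double product).** *A batch uses $O(N^3t^{-1}\log N)$ shots in expectation. For every fixed $v$,*
$$\mathbb E\,\mathcal T(v)=A^2v,\qquad \operatorname{Cov}\mathcal T(v)\preceq \frac{Ct\log^2N}{N}\|v\|^2I,$$
*where $C$ depends only on $\kappa_1$.*

A large coordinate of $Av$ is resolved at a cheap level, which many rows receive. A small coordinate is left to an expensive level, where subsampling it adds little variance. The $i$-th best measured row receives a share roughly proportional to $1/i$, up to a cap, which explains the name.

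### 3.3 Algorithm

> **Algorithm 1: Harmonic allocation**
>
> **Input:** labels $y$, function $f$, integer $r$, budget $B$.
>
> 1. Let $t$ be the largest power of two not exceeding $N^{1/r}/\log^3N$.
> 2. Draw the schedules of $r$ independent batches $\mathcal T_1,\dots,\mathcal T_r$ and of one further level-$0$ estimate $\hat A$ of all rows. If they need more than $B$ shots, return $0$.
> 3. Run all scheduled shots.
> 4. Set $v_0=u$ and $v_j=\mathcal T_j(v_{j-1})$ for $1\le j\le r$.
> 5. Set $\hat m_{2j}=u^\top v_j$ for $0\le j\le r$, and $\hat m_{2j+1}=u^\top\hat Av_j$ for $0\le j<r$.
> 6. Return $\sum_{k=0}^{2r}p_k\kappa_1^k\hat m_k$, where $\sum_kp_kx^k$ is the best approximation of $f$ of degree at most $2r$.

**Complexity.** All circuits can be submitted at once, and $f$ enters only in the last line. Once the outcomes are averaged, the expected classical work is $O(rN^2)$.

## 4 Theoretical Discussion

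**Which losses admit a subcubic budget?** By Theorem 1, least squares reaches every fixed accuracy with polynomially fewer than $N^3$ shots. No other admissible loss does.

**Theorem 2 (Dichotomy).** *Let $\ell$ be admissible.*

*(a) If $\ell$ is not a quadratic polynomial, there is $\varepsilon_0=\varepsilon_0(\ell,\Lambda)>0$ such that, for every $0<\varepsilon<\varepsilon_0$ and all large $N$,*
$$\frac{N^3}{\log^{50}N}\le B_N(\varepsilon;\mathcal V_\ell)\le C(\ell,\Lambda,\varepsilon)\,N^3.$$
*Uniform allocation attains the upper bound.*

*(b) If $\ell$ is quadratic and $f$ is as in (2), then $B_N(\varepsilon;\mathcal V_\ell)=\tilde\Theta(N^{3-1/r})$ whenever $E_{2r}(f)<\varepsilon<E_{2r-2}(f)$. In particular, for every $\varepsilon>0$ there is $\delta>0$ with $B_N(\varepsilon;\mathcal V_\ell)=O(N^{3-\delta})$.*

**Why the square is special.** The proof plants a vector in the kernel and shows that subcubic measurements reveal only the mean and variance of its coordinate distribution.

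Fix $c,\gamma\in(0,1)$ and $\theta>0$. Split the points into $V_1$ of size $n_1=\lfloor\gamma N\rfloor$ and $V_2$ of size $n_2=N-n_1$, each with label sum in $\{-1,0,1\}$. Given a law $\pi$, draw independent $G_i\sim\mathcal N(0,1)$ and $X_j\sim\pi$, and set
$$U_1=\sum_{i\in V_1}\frac{y_iG_i}{\sqrt{n_1}}e_i,\qquad U_2=\sum_{j\in V_2}\frac{y_jX_j}{\sqrt{n_2}}e_j,\qquad H^\pi=cI+\theta(U_1U_2^\top+U_2U_1^\top).\tag{4}$$

Call two random matrices of shot probabilities *indistinguishable* for a class of strategies if the expected outputs differ by $o(1)$, uniformly over strategies in the class with output in $[0,1]$.

**Proposition 1 (Only two moments are visible).** *Let $\pi^0,\pi^1$ be finitely supported laws with the same mean and the same second moment $m_2$. Assume*
$$\theta\sqrt{m_2}<\min\{c(1-c),\ c-\kappa_0,\ \kappa_1-c\}.$$
*For every $\varepsilon>0$ there are random matrices $K^0,K^1$ that are indistinguishable with $N^3/\log^{50}N$ shots and have the following property. For $a=0,1$, the matrix $K^a$ is coupled to $H^{\pi^a}$ so that, with probability $1-o(1)$,*
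$$K^a\in\mathcal K_N\qquad\text{and}\qquad\|\bar K^a-\Pi H^{\pi^a}\Pi\|\le\varepsilon.$$

The limiting objective of $H^\pi$ depends on $\pi$ through $\mathbb E\,h(qX)$, where $h$ is a Moreau envelope of $\ell$ and $q$ is a scalar. For $q\ne0$, two moments determine this expectation only if $\ell$ is quadratic.

**The warm-up diagnostic.** Let $\alpha=(\bar K+\lambda I)^{-1}y$ and $\beta=(\bar K+\lambda I)^{-1}\alpha$. The KRR sensitivity of Xu et al. is proportional to $|\beta_i\alpha_j+\beta_j\alpha_i|$. Let $Z,Z'$ be its values at two independent uniform pairs $i<j$, and put $\mathrm{Gini}(K)=\mathbb E|Z-Z'|/(2\mathbb EZ)$.

**Theorem 3 (Cost of the diagnostic).** *Let $\kappa_0=0$ and $0<\delta<1/2$. There is $\lambda_0>0$ such that the following holds for each fixed $0<\lambda\le\lambda_0$. Suppose a strategy uses at most $N^3/\log^{50}N$ shots to decide between $\mathrm{Gini}(K)\le\delta$ and $\mathrm{Gini}(K)\ge1-\delta$. Then it errs with probability at least $1/2-o(1)$ on some $K\in\mathcal K_N$ satisfying one of these conditions.*

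**Where the first-order surrogate fails.** For the normalized KRR and SVM objectives, $\sum_{i<j}|g_{ij}|=O(N)$. The optimal delta-method variance is therefore $O(N^2/B)$, which vanishes once $B\gg N^2$. Theorems 1 and 2 show that, for both objectives, the minimax error stays bounded away from zero at each budget $N^{3-\tau}$ with $\tau>0$.

## 5 Related Work

**Quantum kernels and shot cost.** Gentinetta et al. (2024) bound the shots that suffice for particular SVM solvers. Shastry et al. (2022) relate shot counts to the margin. Gil-Fuster et al. (2026) determine the cost of evaluating an already trained model.

**Shot allocation.** The closest work is Xu et al. (2026a), from which we take the measurement model, the target functionals and the diagnostic. Miroszewski (2026) develops adaptive allocation for SVMs, and Xu et al. (2026b) treat Gaussian processes. We know of no earlier minimax characterization of the objective-estimation problem in this model.

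**Estimating a loss without learning.** Kong and Valiant (2018) estimate least-squares error from sublinearly many labeled examples, and they prove lower bounds. We borrow their combination of unbiased moment estimates and polynomial approximation. They ask whether it extends to other losses, and Theorem 2 answers the shot-model version of that question negatively. Khetan and Oh (2017) show that the sampling pattern matters when estimating Schatten norms from entries.

**Classical roots.** Several proof ingredients are adapted from earlier work.

- The covariance recursion in Appendix A.2 follows Bravyi et al. (2021). Estimator (3) combines soft thresholding with randomized telescoping (Rhee and Glynn 2015) and subsampling by scale (Indyk and Woodruff 2005).
- Turning Chebyshev alternation points into a tridiagonal hard instance is due to Montanaro and Shao (2024).
- Combining Gaussian interpolation with derivative bounds for adaptive algorithms follows Bansal and Sinha (2021). Lemma 4 is a weighted Gaussian relative of the Fourier-growth bounds of Sherstov, Storozhenko and Wu (2021).
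- The walk expansion resembles that of Brydges, Fröhlich and Spencer (1982). For fixed observation graphs, related path bounds come from information percolation (Abbe and Boix-Adserà 2018).
- Moment-matching priors go back to Lepski, Nemirovski and Spokoiny (1999).

## 6 Discussion and Limitations

**Scope.** The results concern the value of the training objective, not test accuracy. They are worst-case statements, so they are compatible with large adaptive gains on planted-sparse instances. Our KRR has an intercept, which the KRR of Xu et al. omits.

**The hard instances.** They use $\lceil\log_2N\rceil$ qubits and have constant mean fidelity. The lower bounds treat the feature map as a black box. They do not cover strategies that use circuit descriptions or other measurements, nor the smaller class in which the uncentered norm $\|K\|$ is bounded.

**Constants.** The logarithmic powers are not optimized, and $\varepsilon_0$ may be small. We report no experiments and make no claim about the sample sizes of current devices.

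## 7 Conclusion

For bounded-spectrum fidelity kernels with balanced labels, the loss determines the worst-case shot exponent of the training objective. Least squares has a staircase of subcubic exponents, attained by a schedule fixed in advance. For every other admissible loss, at small enough fixed accuracy, uniform allocation with $O(N^3)$ shots is optimal up to logarithms.

## Appendix A: Proofs

Constants $C$ may depend on fixed parameters but not on $N$. "With high probability" means with probability $1-o(1)$.

We use one standard random-matrix fact (Vershynin 2018, Section 4.4). Suppose a symmetric $N\times N$ matrix has independent centered entries on and above the diagonal, each sub-Gaussian with variance proxy $v$. Then its norm is at most $C\sqrt{Nv}$, in expectation and with high probability.

### A.1 Proof of Lemma 1 (Stability)

It suffices to consider $(w,b)$ with normalized objective at most $\ell(0)$. Then $\|w\|^2\le2N\ell(0)$, so the means $z_\pm$ of $H^{1/2}w$ over the two classes are $O(1)$. Jensen's inequality gives
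$$\ell(z_++b)\le2\ell(0),\qquad \ell(-z_--b)\le2\ell(0).$$
A nonconstant convex function tends to infinity in at least one direction. Hence $|b|\le C$, and the minimum is attained.

Convexity and quadratic growth give $|\ell(m)-\ell(m')|\le C(1+|m|+|m'|)|m-m'|$. Use a minimizer for $H$ in the problem for $H'$. Cauchy–Schwarz and the inequality $\|H^{1/2}-H'^{1/2}\|\le\|H-H'\|^{1/2}$ give $\mathcal V_\ell(H')\le\mathcal V_\ell(H)+C\|H-H'\|^{1/2}$. Now exchange $H$ and $H'$. ∎

### A.2 Proof of Lemma 2 and the Upper Bounds in Theorem 1

**Step 1: Cost and mean.** Level $l$ selects $N2^{-l}$ rows on average and spends $O(Ns_l)$ shots on each. This is $O(N^3/t)$ per level.

Let $\|v\|=1$ and $w=Av$. Write $h_{il}=\varphi_l(\langle\hat a,v\rangle)$ for a level-$l$ estimate $\hat a$ of row $i$, and write $\Delta_{il}$ for the bracket in (3). Telescoping gives $\sum_l\mathbb E\Delta_{il}=\mathbb Eh_{iL}=w_i$. Since $\hat a_{il}$ is unbiased and independent of $\Delta_{il}$, we get $\mathbb E\mathcal T(v)=Aw$.

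**Step 2: Thresholding.** By Hoeffding's inequality, $\xi=\langle\hat a,v\rangle-w_i$ satisfies $\Pr(|\xi|>x)\le2e^{-x^2/(2\sigma_l^2)}$. Also $\mathbb E\xi^2\le\sigma_l^2$. For $l<L$,
$$|h_{il}-w_i|\le|\xi|+\vartheta_l,\qquad |h_{il}|\le|w_i|+(|\xi|-\vartheta_l)_+,\qquad \mathbb E(|\xi|-\vartheta_l)_+^2\le4\sigma_l^2/N.$$
At level $L$ we have $h_{iL}=w_i+\xi$ and $N\sigma_L^2\le C$. Hence at every level,
$$\mathbb E(h_{il}-w_i)^2\le C\sigma_l^2\log N,\qquad \sum_i\mathbb Eh_{il}^2\le C.\tag{5}$$

**Step 3: Covariance.** Fix a unit vector $z$. The contributions of distinct pairs $(i,l)$ to $\langle z,\mathcal T(v)\rangle$ are independent.

For $l\ge1$, (5) gives $\mathbb E\Delta_{il}^2\le C\sigma_l^2\log N$ and $\sum_i\mathbb E\Delta_{il}^2\le C$. The variance contributed by level $l$ is therefore at most
$$2^l\sum_i\mathbb E\Delta_{il}^2\,\big((Az)_i^2+\sigma_l^2\big)\le C2^l\sigma_l^2\log N\le\frac{Ct\log N}{N}.$$
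At level $0$ every row is selected, so the variance is at most $\sum_i[\operatorname{Var}(h_{i0})(Az)_i^2+\sigma_0^2\,\mathbb Eh_{i0}^2]$. This obeys the same bound. Summing over the $L+1$ levels proves Lemma 2.

**Step 4: Iteration.** Put $q=Ct\log^2N$. The vectors $d_j=v_j-A^2v_{j-1}$ are martingale differences with conditional covariance at most $(q/N)\|v_{j-1}\|^2I$. Thus $\mathbb E\|v_j\|^2\le(1+q)^j$. Moreover,
$$\hat m_{2j}-u^\top A^{2j}u=\sum_{i=1}^j\langle A^{2(j-i)}u,d_i\rangle$$
has mean zero and variance at most $(1+q)^j/N$. Likewise $\hat m_{2j+1}$ is unbiased, with variance at most $(1+q)^{j+1}/N$.

For the $t$ of Algorithm 1, all these variances are $O(\log^{-r}N)$. The expected cost is $O(N^{3-1/r}\log^4N)$, so by Markov's inequality line 2 aborts with probability $o(1)$. The spectral measure of $u$ is supported in $\Lambda$, so the polynomial has bias at most $E_{2r}(f)$. This proves Theorem 1(a) and the first upper bound in (c).

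**Step 5: Uniform allocation.** Split the shots into $r$ independent estimates $\hat K^{(j)}$, each with $s\asymp N^{1-\tau}$ shots per pair. For all $z,v$,
$$\operatorname{Var}(z^\top\hat K^{(j)}v)\le\frac1{4s}\sum_{a<b}(z_av_b+z_bv_a)^2\le\frac{\|z\|^2\|v\|^2}{2s}.$$
Apply the argument of Step 4 to $v_j=\Pi\hat K^{(j)}\Pi v_{j-1}/\kappa_1$, with $A$ in place of $A^2$ and $q=CN^\tau$. All moments through degree $r$ are estimated with variance $O(N^{r\tau-1})=o(1)$. This gives error at most $E_r(f)+o(1)$. ∎

### A.3 Tools for the Lower Bounds

**The two-prior principle.** Suppose two indistinguishable random matrices lie in $\mathcal K_N$ with high probability. Suppose also that, with high probability, the target is at least $v+\Delta$ for the first and at most $v-\Delta$ for the second. Then the minimax error is at least $\Delta-o(1)$.

To see this, clip the estimate to $[v-\Delta,v+\Delta]$ and call the result $\tilde L$. On the good events, the two errors are at least $v+\Delta-\tilde L$ and $\tilde L-v+\Delta$. Their expectations sum to at least $2\Delta-o(1)$.

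**A family of kernels.** Fix $c\in(0,1)$ and $\zeta>0$. Put $\mu=1-c$, $z_0=\Phi^{-1}(\mu)$ and $\sigma=\Phi'(z_0)$, where $\Phi$ is the standard normal distribution function. Let $W$ be symmetric, with zero diagonal and independent $\mathcal N(0,\zeta^2/N)$ entries above it. For symmetric $S$, define $K[S]$ to have unit diagonal and
$$K[S]_{ij}=\Phi\big(z_0+(S_{ij}+W_{ij})/\sigma\big),\qquad i\ne j.$$
The matrix $W$ is drawn once, independently of $S$, and is part of the kernel.

**Lemma 3 (Realization by states).** *There are $\zeta_0,C>0$, depending only on $c$, with the following property. Let $\zeta\le\zeta_0$, $\max_{ij}|S_{ij}|\le N^{-2/3}$ and $S\succeq-c\mu I$. Then, with high probability, $K[S]$ is a fidelity kernel and*
$$\|\Pi K[S]\Pi-\Pi(cI+S)\Pi\|\le C\zeta.$$

*Proof.* Let $Z$ be $S+W$ with its diagonal removed. With high probability $\|W\|\le C\zeta$. For large $N$ this gives $\|Z-S\|\le C\zeta$ and
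$$\max_i\sum_jZ_{ij}^2\le2\|W\|^2+2N^{-1/3}\le C\zeta^2.$$
The norm of a symmetric matrix is at most its largest absolute row sum. Expand $K[S]$ and its entrywise square root $\Gamma$ entry by entry. With remainders measured in operator norm,
$$K[S]=\mu\mathbf 1\mathbf 1^\top+cI+Z+O(\zeta^2),$$
$$\Gamma=\sqrt\mu\,\mathbf 1\mathbf 1^\top+(1-\sqrt\mu)I+\frac Z{2\sqrt\mu}+O(\zeta^2).$$
The first identity gives the norm bound. Since $1-\sqrt\mu>c\sqrt\mu/2$, the second shows that $\Gamma\succeq0$ for small $\zeta$. As $\Gamma$ has unit diagonal, it is the Gram matrix of unit vectors in $\mathbb R^N$. Their fidelities are $\Gamma_{ij}^2=K[S]_{ij}$. ∎

**Derivatives of an adaptive strategy.** Fix a strategy with output in $[0,1]$ that makes at most $B$ shots, and at most $s_{\max}$ on any pair. Let $F(S)$ be its expected output on $K[S]$, averaged also over $W$. It is a function of the $M$ off-diagonal entries $S_e$. Set
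$$T=B/\sigma^2,\qquad T_1=\min\{N/\zeta^2,\ s_{\max}/\sigma^2\}.$$
For a tensor $P$ of order $k$ indexed by pairs, write $P(\partial)=\sum P_{e_1\dots e_k}\partial_{e_1}\cdots\partial_{e_k}$ and
$$\|P\|_*^2=\max\Big\{\sum P_{e_1\dots e_k}^2\,\omega_{e_1}\cdots\omega_{e_k}\ :\ 0\le\omega_e\le2T_1,\ \sum_e\omega_e\le2T\Big\}.$$
This norm is submultiplicative under tensor products, and symmetrization does not increase it.

**Lemma 4 (Adaptive derivative bound).** *The function $F$ is smooth. There is an absolute constant $C_0$ such that, for all $N\ge4$, $k\ge1$, $S$ and $P$,*
$$|P(\partial)F(S)|\le(C_0k^2\log N)^{k/2}\,\|P\|_*.$$

*Proof.* **Step 1: Gaussian observations.** For the $j$-th shot on pair $e$, reveal $Y_j=S_e+W_e+\sigma\xi_j$, where $\xi_j$ is a fresh standard normal. The shot can be recovered as $\mathbf 1\{Y_j>-\sigma z_0\}$.

Put $\nu=\zeta^2/N$ and $b_j=\sigma^2+j\nu$. Given the past, $W_e$ is normal with mean $(\nu/b_{j-1})\sum_{i<j}(Y_i-S_e)$ and variance $\nu\sigma^2/b_{j-1}$. Hence, given the past,
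$$\frac1{b_j}\Big(Y_j-\frac{\nu}{b_{j-1}}\sum_{i<j}Y_i\Big)\sim\mathcal N(\delta_jS_e,\delta_j),\qquad \delta_j=\frac{\sigma^2}{b_{j-1}b_j}.$$
This change of variables is invertible and does not depend on $S$. Also $\sum_{i\le j}\delta_i=j/b_j\le\min\{j/\sigma^2,1/\nu\}$.

Realize the successive noises as increments of one Brownian motion $\mathsf B$, over intervals of the corresponding lengths $\delta_j$. Let $e(s)$ be the pair being observed at time $s$. This is a predictable process. Each pair is observed for total time at most $T_1$, and the strategy stops by time $T'=\min\{T,MT_1\}$. All processes below are frozen when it stops.

**Step 2: Derivatives as martingales.** The likelihood ratio of $S+h$ to $S$ is the final value of
$$\mathcal E_s(h)=\exp\Big(\int_0^sh_{e(s')}\,\mathrm d\mathsf B_{s'}-\frac12\int_0^sh_{e(s')}^2\,\mathrm ds'\Big).$$
Time is bounded, so we may differentiate under the expectation. Thus $F$ is smooth, and
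$$|P(\partial)F(S)|\le\mathbb E|Z^P_{T'}|,\qquad Z^P_s:=P(\partial_h)\mathcal E_s(h)\big|_{h=0}.$$

We may assume that $P$ is symmetric. Let $\omega_e(s)$ be $T'/M$ plus the time spent on $e$ up to time $s$. These weights are feasible in the definition of $\|\cdot\|_*$. For a symmetric tensor $Q$ of order $j$, set
$$V_s^Q=\sum Q_{e_1\dots e_j}^2\,\omega_{e_1}(s)\cdots\omega_{e_j}(s),$$
and let $Q_e$ be the slice with one index fixed to $e$. Differentiating $\mathrm d\mathcal E_s=h_{e(s)}\mathcal E_s\,\mathrm d\mathsf B_s$ in $h$, and differentiating $V^Q_s$ in $s$, gives
$$\mathrm dZ_s^Q=jZ_s^{Q_{e(s)}}\,\mathrm d\mathsf B_s,\qquad \mathrm dV_s^Q=jV_s^{Q_{e(s)}}\,\mathrm ds.\tag{6}$$
Note also that $V_s^Q\le(1+M)^jV_0^Q$.

**Step 3: Induction over slices.** Let $Z$ be a continuous local martingale starting at $0$, and let $v>0$. With probability at least $1-\delta$,
$$Z_s^2\le(v+\langle Z\rangle_s)\log\frac{v+\langle Z\rangle_s}{v\delta^2}\qquad\text{for all }s.\tag{7}$$
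This is the mixture bound of Robbins and Siegmund (1970). It follows by averaging $\exp(aZ_s-a^2\langle Z\rangle_s/2)$ over $a\sim\mathcal N(0,1/v)$ and applying the maximal inequality for nonnegative supermartingales.

Take $\delta=1/(kM^{2k})$ and $A_0=k\log(1+M)+2\log(1/\delta)=O(k\log N)$. Apply (7) to $Z^Q$ for every nonzero iterated slice $Q$ of $P$, including $P$ itself. For a slice of order $j\ge1$, use $v=j!A_0^{j-1}V_0^Q$. There are at most $kM^{k-1}$ such slices, so all these bounds hold outside an event of probability at most $M^{-k}$.

On the good event, we claim that $(Z_s^Q)^2\le j!A_0^jV_s^Q$ for all $s$ and all slices of order $j$. For $j=0$ this is an equality. If it holds at order $j-1$, then (6) gives
$$\langle Z^Q\rangle_s\le j!A_0^{j-1}(V_s^Q-V_0^Q).$$
Hence $v+\langle Z^Q\rangle_s\le j!A_0^{j-1}V_s^Q$, and the logarithm in (7) is at most $A_0$. This proves the claim. In particular, $|Z^P_{T'}|\le(k!A_0^k)^{1/2}\|P\|_*$ on the good event.

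**Step 4: The bad event.** By (6) and the Itô isometry,
$$\mathbb E(Z^Q_s)^2\le j^2\int_0^s\sum_e\mathbb E(Z_{s'}^{Q_e})^2\,\mathrm ds'.$$
Induction gives $\mathbb E(Z^Q_s)^2\le j!s^j\sum Q_{e_1\dots e_j}^2$. Therefore
$$\mathbb E(Z^P_{T'})^2\le k!M^kV_0^P\le k!M^k\|P\|_*^2.$$
By Cauchy–Schwarz, the bad event contributes at most $\sqrt{k!}\,\|P\|_*$. Adding the two contributions proves the lemma. ∎

### A.4 Proof of the Lower Bounds in Theorem 1

Fix an integer $k\ge1$ and small $\delta,\gamma,\zeta>0$. Let $\Lambda_\delta=[\kappa_0+\delta,\kappa_1-\delta]$ and $c=\kappa_0+\delta<1$. Let $E$ be the best approximation error of $f$ on $\Lambda_\delta$ by polynomials of degree at most $k-1$. By affine rescaling and uniform continuity, $E\to E_{k-1}(f)$ as $\delta\to0$. We may assume $E>0$.

**Step 1: A tridiagonal witness.** Chebyshev's alternation theorem gives a polynomial $p$ of degree less than $k$ and points $z_0<\dots<z_k$ in $\Lambda_\delta$ at which $f-p$ alternates between $E$ and $-E$. Give these points probabilities proportional to $\prod_{i\ne j}|z_j-z_i|^{-1}$.

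Divided differences of order $k$ vanish on polynomials of degree less than $k$. Hence the function $z_j\mapsto(-1)^j$ is orthogonal to those polynomials, and up to sign it is the $k$-th orthonormal polynomial.

Let $J$, indexed by $0,\dots,k$, represent multiplication by $z$ in the orthonormal polynomial basis. Then $J$ is symmetric and tridiagonal, its spectrum lies in $\Lambda_\delta$, and
$$|f(J)_{0k}|=|(f-p)(J)_{0k}|=E.$$

**Step 2: The priors.** Choose disjoint layers $V_0,\dots,V_k$ of sizes $n_0,\dots,n_k$. The two end layers have $2\lfloor(1-\gamma)N/4\rfloor$ points each, with balanced labels. Each interior layer has $\lfloor\gamma N/k\rfloor$ points.

For $\phi\in[0,\pi]$, assign vectors in $\mathbb R^2$ as follows:

- $x_i=y_i(1,0)$ on $V_0$;
- $x_i=y_i(\cos\phi,\sin\phi)$ on $V_k$;
- independent $x_i\sim\mathcal N(0,I_2)$ on the interior layers.

For $i\in V_a$ and $j\in V_b$, set
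$$S_{ij}=w_{ij}\langle x_i,x_j\rangle,\qquad w_{ij}=(J-cI)_{ab}/\sqrt{n_an_b}.$$
Points in no layer have zero rows. Then $S\succeq0$ and $|w_{ij}|\le C/N$. With high probability, $\max|S_{ij}|=O(\log N/N)$.

**Step 3: The target values.** Let $\phi\in\{0,\pi\}$. Let $U_a$ be the vector of first coordinates on $V_a$, divided by $\sqrt{n_a}$. For interior layers, define $U'_a$ in the same way from the second coordinates. Then
$$S=U(J-cI)U^\top+U'(J'-cI)U'^\top,$$
where $J'$ is the interior principal submatrix of $J$. Its spectrum also lies in $\Lambda_\delta$.

The Gram matrix of these columns together with $\mathbf 1/\sqrt N$ tends to the identity in probability. Orthonormalizing the columns inside $\mathbf 1^\perp$ therefore changes $S$ by $o(1)$. By Lemma 3, for small $\zeta$ and with high probability, $K=K[S]$ belongs to $\mathcal K_N$. In addition, $\bar K+c(I-\Pi)$ is within $C\zeta+o(1)$ of $cI+S$.

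By polynomial approximation, $H\mapsto f(H)$ is uniformly continuous on symmetric matrices with spectrum in $\Lambda$, uniformly in the dimension. Also, $u$ is within $O(\sqrt\gamma)$ of $(U_0+\cos\phi\,U_k)/\sqrt2$. Hence, with high probability,
$$\mathcal L_f(K)=\tfrac12\big(f(J)_{00}+f(J)_{kk}\big)+\cos\phi\,f(J)_{0k}$$
up to an error that can be made arbitrarily small by the choice of $\gamma$ and $\zeta$. The main terms at $\phi=0$ and $\phi=\pi$ differ by $2E$.

**Step 4: A walk identity.** Put $\xi_i=\langle(-\sin\phi,\cos\phi),x_i\rangle$. This vanishes on $V_k$. The chain rule gives
$$\frac{\mathrm d}{\mathrm d\phi}\mathbb EF(S)=\sum_{i_0\in V_k}\sum_{i_1\ne i_0}y_{i_0}w_{i_0i_1}\,\mathbb E[\xi_{i_1}\partial_{i_0i_1}F(S)].$$
Let $i$ be interior, and let $\tilde F$ be any partial derivative of $F$. All such derivatives are bounded by Lemma 4. Gaussian integration by parts gives
$$\mathbb E[\xi_i\tilde F(S)]=\sum_{j\ne i}w_{ij}\,\mathbb E[\xi_j\partial_{ij}\tilde F(S)].$$

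Since $J$ is tridiagonal, a walk of nonzero weight from $V_k$ needs at least $k$ steps to reach $V_0$. A walk that returns to $V_k$ contributes zero. We may therefore integrate by parts $k-1$ times, which yields
$$\frac{\mathrm d}{\mathrm d\phi}\mathbb EF(S)=\mathbb E\sum_{i_0,\dots,i_k}y_{i_0}\xi_{i_k}\Big(\prod_{j=1}^kw_{i_{j-1}i_j}\partial_{i_{j-1}i_j}\Big)F(S).\tag{8}$$
The sum is over walks that start in $V_k$, never return to it, and have distinct consecutive vertices.

**Step 5: Counting walks.** Condition on the $x_i$. A sequence of pairs determines at most one walk in (8). So the coefficient tensor $P$ in (8) satisfies
$$\|P\|_*^2\le CN^{-2k}\max_i\xi_i^2\ \max_\omega\sum_{i_0,\dots,i_k}\prod_{j=1}^k\omega_{i_{j-1}i_j}.$$
The last sum is at most $N(2NT_1)^k$. If $k=2r-1$, it is also at most $(4T)^r(2T_1)^{r-1}$: bound the even-position factors by $2T_1$ and sum the odd-position factors freely.

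Apply Lemma 4, use $\mathbb E\max_i|\xi_i|\le C\sqrt{\log N}$, and integrate over $\phi$. The expected outputs at $\phi=0$ and $\phi=\pi$ differ by at most
$$C(\log N)^{(k+1)/2}\sqrt{N(s_{\max}/N)^k}.\tag{9}$$
When $k=2r-1$, they also differ by at most
$$C(\log N)^{r}\sqrt{N(B/N^3)^r}.\tag{10}$$

Under the hypothesis of (b), the bound (10) is $O(\log^{-r/2}N)$. Apply the two-prior principle. Let $\gamma,\zeta\to0$ and then $\delta\to0$. This proves (b).

Part (b), with $r+1$ in place of $r$, gives the first lower bound in (c). For the second, take $k=r+1$ and $s_{\max}=N^{1-\tau+o(1)}$. Then (9) tends to zero because $(r+1)\tau>1$, and the same argument gives $E_r(f)$. ∎

### A.5 Proof of Proposition 1 (Only Two Moments Are Visible)

Let $D=\lceil\log N\rceil$ and $R=D^7$. For large $N$, both laws are supported in $[-R,R]$.

**Step 1: Matching many moments.** Let $p$ have degree at most $D$ and satisfy $|p(x)|\le1+x^2$ on $[-R,R]$. Markov's polynomial inequality on this interval is $\|p'\|_\infty\le D^2\|p\|_\infty/R$. Applying it three times gives $\|p'''\|_\infty\le2D^6/R=2/D$.

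The signed measure $\pi^0-\pi^1$ annihilates quadratics and has fixed finite support. Taylor's theorem therefore gives $|\int p\,\mathrm d(\pi^0-\pi^1)|\le C/D$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[-R,R]$ that has the same moments as $\pi^0-\pi^1$ through order $D$ and satisfies
$$\int(1+x^2)\,\mathrm d|\chi|\le C/D.$$
Its positive and negative parts $\chi_\pm$ have the same mass $m$. The probability laws
$$\pi_N^0=\frac{\pi^0+\chi_-}{1+m},\qquad \pi_N^1=\frac{\pi^1+\chi_+}{1+m}$$
therefore agree in all moments through order $D$. A draw from $\pi_N^a$ can be coupled to a draw from $\pi^a$ with mean squared difference $O(1/D)$.

**Step 2: The kernels.** Let $S^a=H^{\pi_N^a}-cI$ and $K^a=K[S^a]$. Use the coupling from Step 1 and the same Gaussians $G_i$. Then, in probability,
$$\|H^{\pi^a_N}-H^{\pi^a}\|\to0,\qquad \|S^a\|\to\theta\sqrt{m_2}.$$
With high probability, $\max|S^a_{ij}|=O(R\sqrt{\log N}/N)$. For small enough $\zeta$, Lemma 3 and the assumption on $\theta$ give both $K^a\in\mathcal K_N$ and the stated norm bound.

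**Step 3: Derivatives in one coordinate.** For $i\in V_1$ and $j\in V_2$, we have $S_{ij}=w_{ij}G_iX_j$ with $w_{ij}=\theta y_iy_j/\sqrt{n_1n_2}$. Entries within either set vanish.

Fix $j\in V_2$, and fix every other $X_{j'}$ in $[-R,R]$. Let $\psi(X_j)=\mathbb E_GF(S)$. Define
$$\mathcal A=\sum_iw_{ij}G_i\partial_{ij},\qquad \mathcal P=\sum_{i,j'}w_{ij}w_{ij'}X_{j'}\partial_{ij}\partial_{ij'},\qquad \mathcal Q=\sum_iw_{ij}^2\partial_{ij}^2.$$
Here $i$ ranges over $V_1$, and $j'$ ranges over all of $V_2$. These operators act only on the argument of $F$, so they commute.

We have $\psi^{(D)}=\mathbb E_G[\mathcal A^DF]$. Let $\tilde F$ be any partial derivative of $F$. Integrating by parts in one factor $G_i$ gives
$$\mathbb E_G[\mathcal A^n\tilde F]=\mathbb E_G[\mathcal A^{n-1}\mathcal P\tilde F]+(n-1)\,\mathbb E_G[\mathcal A^{n-2}\mathcal Q\tilde F].$$
Thus $\psi^{(D)}$ is a linear combination of the terms $\mathbb E_G[\mathcal P^{D-2n}\mathcal Q^nF]$ for $0\le n\le D/2$. The coefficients are nonnegative and sum to at most $D!$.

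For feasible weights, $\sum_{i,j'}\omega_{ij}\omega_{ij'}\le4T_1T\le CNB$. Since $|w_{ij}|\le C/N$, for $|X_j|\le R$ the coefficient tensors satisfy
$$\max\{\|\mathcal P\|_*,\|\mathcal Q\|_*\}\le CR\sqrt{B/N^3}\le CD^{-18}.$$
The operator $\mathcal P^{D-2n}\mathcal Q^n$ has order $2(D-n)\le2D$. Lemma 4 therefore bounds each term by
$$(CD^3\cdot D^{-18})^{D-n}\le(CD^{-15})^{D/2}$$
for large $N$. Hence $|\psi^{(D)}|\le D!\,(CD^{-15})^{D/2}$ on $[-R,R]$.

**Step 4: Replacing the coordinates one at a time.** By moment matching and Taylor's theorem, changing the law of $X_j$ from $\pi_N^0$ to $\pi_N^1$ changes the expected output by at most
$$2R^D(CD^{-15})^{D/2}=2(C/D)^{D/2}=o(1/N).$$
Summing over $j\in V_2$ proves indistinguishability. ∎

### A.6 Proof of Theorem 2 (Dichotomy)

Part (b) follows from (2), Theorem 1(a,b), and the fact that $E_k(f)\to0$.

For the upper bound in (a), give each pair $s$ shots, so that $\mathbb E\|\hat K-K\|\le C\sqrt{N/s}$. Let $\hat H$ be a matrix closest to $\Pi\hat K\Pi$ in operator norm subject to $0\preceq\hat H\preceq\kappa_1I$. Then $\|\hat H-\bar K\|\le2\|\hat K-K\|$. By Lemma 1, $\mathcal V_\ell(\hat H)$ has expected error at most $C(N/s)^{1/4}$. So $s=O(N/\varepsilon^4)$ suffices.

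It remains to prove the lower bound in (a). In (4), take $\gamma=1/2$ and any $c\in(\kappa_0,\min\{1,\kappa_1\})$. Choose $\theta>0$ with
$$4\theta<\min\{c(1-c),\ c-\kappa_0,\ \kappa_1-c\}.$$
All laws $\pi$ below are finitely supported and have second moment at most $2$.

**Step 1: The Moreau envelope.** Let
$$h(s)=\min_m\{\ell(m)+(m-s)^2/(2c)\}.$$
This function is convex, and $h'$ is $1/c$-Lipschitz. The minimum is attained at $m=s-ch'(s)$, and the graph of $\partial\ell$ is $\{(s-ch'(s),h'(s)):s\in\mathbb R\}$.

Since $0$ does not minimize $\ell$, we have $h'(0)\ne0$. If $h$ were a polynomial of degree at most two, the graph of $\partial\ell$ would be a line, and $\ell$ would be such a polynomial too. So $h$ is not one.

**Step 2: The limiting objective.** For $G\sim\mathcal N(0,1)$ and $X\sim\pi$, define
$$\Psi_\pi(p,q)=\mathbb Eh(pG)+\mathbb Eh(qX)+pq/\theta.$$
Its stationary points solve
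$$p=-\theta\,\mathbb E[Xh'(qX)],\qquad q=-\theta\,\mathbb E[Gh'(pG)].\tag{11}$$
The right side is a contraction in the maximum norm, with constant at most $2\theta/c<1/2$. So there is a unique solution $(p_\pi,q_\pi)$. We claim that
$$\mathcal V_\ell(H^\pi)\to v(\pi):=\tfrac12\Psi_\pi(p_\pi,q_\pi)\quad\text{in probability}.\tag{12}$$

Replace the expectations in (11) by averages over the sampled $G_i$ and $X_j$. With high probability, the resulting map is a contraction with constant at most $3/4$. It converges pointwise in probability to the original map. Hence its fixed point $(\hat p,\hat q)$ tends to $(p_\pi,q_\pi)$ in probability.

Put $s_i=\hat pG_i$ on $V_1$ and $s_i=\hat qX_i$ on $V_2$. Set $\eta_i=-h'(s_i)$ and $m_i=s_i+c\eta_i$. By Step 1,
$$-\eta_i\in\partial\ell(m_i),\qquad h(s_i)=\ell(m_i)+c\eta_i^2/2.$$
Let $Y=\operatorname{diag}(y)$. The fixed-point equations give $YH^\pi Y\eta=c\eta+s=m$.

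Consider the point $w=(H^\pi)^{1/2}Y\eta$, $b=0$ in (1). Its margins are the $m_i$, and $(0,-y^\top\eta/N)$ is a subgradient of the normalized objective there. Its normalized objective value is
$$\frac1N\Big[\sum_i\ell(m_i)+\frac12\eta^\top(c\eta+s)\Big]=\frac1N\sum_ih(s_i)+\frac{\hat p\hat q}{2\theta}.$$
By the bound on $b$ in Lemma 1, this value is within $C|y^\top\eta|/N$ of $\mathcal V_\ell(H^\pi)$.

The law of large numbers and the Lipschitz bound on $h'$ show that the displayed value tends to $v(\pi)$. They also give $y^\top\eta/N\to0$, because each of $V_1,V_2$ has label sum in $\{-1,0,1\}$. This proves (12).

**Step 3: A nondegenerate base point.** Let $\delta_1$ be the point mass at $1$, and let $(p_0,q_0)$ solve (11) for $\pi=\delta_1$.

If $p_0=0$, the second equation gives $q_0=0$, and the first then gives $h'(0)=0$. This is false, so $p_0\ne0$. The function $x\mapsto h'(p_0x)$ is then continuous, monotone and nonconstant, so its covariance with $G$ is nonzero. Hence $q_0\ne0$.

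**Step 4: Equal moments, different objectives.** The function $x\mapsto h(q_0x)$ is not a polynomial of degree at most two. It therefore has a nonzero third divided difference on some four points. Normalize the positive and negative coefficients of this divided difference. The result is two finitely supported laws $\nu^0,\nu^1$ with equal first and second moments and
$$\Delta:=\int h(q_0x)\,\mathrm d(\nu^0-\nu^1)\ne0.$$

Let $\pi^a=(1-t)\delta_1+t\nu^a$ for small $t>0$. These laws also have equal first and second moments, and the second moment is at most $2$. By contraction, the solution of (11) moves by $O(t)$ from $(p_0,q_0)$. The function $\Psi_{\delta_1}$ has a Lipschitz gradient that vanishes at $(p_0,q_0)$. Therefore
$$2v(\pi^a)=2v(\delta_1)+t\int\big(h(q_0x)-h(q_0)\big)\,\mathrm d\nu^a+O(t^2).$$
It follows that $v(\pi^0)-v(\pi^1)=t\Delta/2+O(t^2)$. Fix $t$ small enough that this is nonzero, and put $\varepsilon_0=|v(\pi^0)-v(\pi^1)|/4$.

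**Step 5: Conclusion.** Apply Proposition 1 with a sufficiently small tolerance. By Lemma 1, invariance under centering, and (12), we have $|\mathcal V_\ell(K^a)-v(\pi^a)|\le\varepsilon_0$ with high probability. The two-prior principle now gives
$$R_N\big(\lfloor N^3/\log^{50}N\rfloor;\mathcal V_\ell\big)\ge\varepsilon_0-o(1).\qquad∎$$

### A.7 Proof of Theorem 3 (Cost of the Diagnostic)

Choose $m\in(0,1)$ with $m^4<\delta/2$. Let $\pi^0$ be the law on $\{\pm1\}$ with mean $m$. Let $\pi^1$ take the value $1/m$ with probability $m^2$, and $0$ otherwise. Both laws have mean $m$ and second moment $1$.

For independent draws $X,X'$, the Gini coefficient of $|XX'|$ is $0$ under $\pi^0$ and $1-m^4$ under $\pi^1$.

Take $0<c<\min\{1/2,\kappa_1/2\}$, $\theta=c(1-2c)$ and $\lambda\le\lambda_0:=c^2$. Proposition 1 applies for every $\gamma$ and $\varepsilon$. Put
$$\vartheta=\frac{\theta}{c+\lambda},\qquad A_1=\frac1{1-\vartheta^2}-1,\qquad A_2=\frac{1+\vartheta^2}{(1-\vartheta^2)^2}-1\ \ge A_1.$$
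Since $(1-2c)/(1+c)\le\vartheta<1$, we have $A_1\to\infty$ as $c\to0$, uniformly in $\lambda\le\lambda_0$.

The vectors $U_1,U_2,\mathbf 1/\sqrt N$ are asymptotically orthonormal. In probability, $y^\top U_1=o(\sqrt N)$ and $y^\top U_2=m\sqrt{n_2}+o(\sqrt N)$. Let $\xi=\sqrt{n_2}\,U_2$, whose entries are $y_jX_j$ on $V_2$ and $0$ on $V_1$.

Invert $H^\pi+\lambda I$ on the span of $U_1,U_2$ and on its orthogonal complement. Together with the norm bound in Proposition 1, this gives, for $K=K^a$,
$$(c+\lambda)\alpha=y+mA_1\xi+d_1,\qquad (c+\lambda)^2\beta=y+mA_2\xi+d_2.$$
With high probability, each $d_j$ is the sum of a multiple of $U_1$ of norm $O(\sqrt N)$ and a vector of norm $O(\varepsilon\sqrt N)$. The implied constants do not depend on $\gamma$ or $\varepsilon$. Since $U_1$ is supported on at most $\gamma N$ coordinates, $\|d_j\|_1/N=O(\sqrt\gamma+\varepsilon)$.

After rescaling, both $\alpha$ and $\beta$ are therefore within
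$$\frac1{mA_1}+O(\sqrt\gamma+\varepsilon)$$
of $\xi$ in the norm $\|\cdot\|_1/N$.

Choose $c$ small, and then choose $\gamma$ and $\varepsilon$ small. With high probability, the rescaled empirical law of $|\beta_i\alpha_j+\beta_j\alpha_i|$ is then as close as we wish to the law of $|XX'|$ in Wasserstein-1 distance. The Gini coefficient is scale invariant, and it is continuous in this distance at laws with positive mean. Thus, with high probability,
$$\mathrm{Gini}(K^0)\le\delta,\qquad \mathrm{Gini}(K^1)\ge1-\delta.$$
Since $K^0$ and $K^1$ are indistinguishable, the two error probabilities of any test sum to at least $1-o(1)$. ∎
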